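# Softmax Q-Learning with Slow Cooling Learns Nash Equilibria in Compact Smooth Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider games with compact convex action sets and a monotone, Lipschitz game mapping. Each agent keeps a table of cost estimates on a gradually refined grid, updates it from noisy values of her own cost, and samples her action from its Boltzmann distribution. Suppose the agents start at a high temperature with a small enough step size and cool logarithmically. We prove that, with probability arbitrarily close to one, the Nash gap of their mixed strategies vanishes and their mean actions approach the set of pure Nash equilibria. No gradient estimate or Tikhonov term is used. Under strong monotonicity, or with a Tikhonov term, the number of rounds is polynomial in the number of players and the inverse accuracy, for fixed action dimension. The proof shows that these games have a unique, locally stable logit equilibrium at every temperature. The high initial temperature cannot be dispensed with: started cold, the mean dynamics can fail even in a strongly monotone game.

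## I. Introduction

A firm that sets a price, or a user who chooses a transmission rate, often learns nothing from a round of play except her own realized cost. Two families of learning rules operate with such *payoff-based* information. Rules of the first family perturb the current action and move against an estimated gradient. Rules of the second family record how well each action has performed and choose among actions by a softmax. The second family includes independent Boltzmann Q-learning [5], a basic algorithm of multi-agent reinforcement learning. Its rest points are the logit equilibria of behavioral game theory [6].

For the first family, monotonicity of the game mapping is enough. Strictly monotone games were treated in [3]. Tatarenko and Kamgarpour [1], [2] reached merely monotone games by combining Gaussian mixed strategies with Tikhonov regularization, and rates were later studied in [4].

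For the second family, convergence at low temperature is known in special classes. These include potential, zero-sum and certain supermodular finite games [5], [7], and zero-sum polymatrix games [10]. With continuous actions, they include two-player zero-sum and potential games [8], [9]. General criteria require a high temperature or monotonicity of the *mixed extension* [11], [12].

The last condition does not follow from monotonicity of the game. The common cost $(a^1-a^2)^2$ defines a monotone game, yet in mixed strategies it is a coordination game. We therefore ask whether softmax learning can use monotonicity at all.

Our contributions are the following, for compact action sets and Lipschitz game mappings.

1. At a logit equilibrium of a monotone game, the curvature of the entropy always outweighs the non-monotonicity of the mixed extension. Hence this equilibrium is unique and locally stable at every temperature (Theorem 1).
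2. With high probability, slowly cooled payoff-based Q-learning follows the logit equilibria down to zero temperature (Theorem 2 and Corollary 1). To our knowledge, this is the first convergence result for such dynamics in general monotone games. It extends to non-convex games that become monotone after an unknown Lipschitz, measure-preserving change of actions (Corollary 2).
3. The stability is not global. The mean dynamics of smooth fictitious play, and the replicator dynamics, can stay away from the Nash equilibrium of a strongly monotone game (Theorem 3).

Our aim is to explain a standard rule, and gradient methods remain faster when they apply. Our payoff-based bounds are exponential in the dimension of one player's action, and their constants are far from practical. Unlike [1], we obtain convergence with high probability rather than almost surely.

Uniqueness of logit equilibria has precedents based on optimal transport, for convex potentials [13] and for strongly monotone systems of diffusions [14]. The dynamics in [14] move probability mass along gradients, whereas Q-learning only reweights it. We connect the two through the Brascamp–Lieb inequality [15]. The idea of following logit equilibria from high temperature is due to [6]. Our update is that of [5], and refining partitions are used in [16].

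**Notations.** We write $[N]=\{1,\dots,N\}$. The Euclidean inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$. A convex body is a compact convex set with nonempty interior. For probability measures, $\mathrm{TV}(P,P')$ is the supremum of $|\mathrm E_PF-\mathrm E_{P'}F|$ over Borel functions $F$ with values in $[0,1]$.

## II. Problem Formulation

Player $i\in[N]$ has an action set $A_i\subset\mathbb R^d$ and a cost $J_i$ on $A=A_1\times\dots\times A_N$. The game mapping is $M=(M_i)_{i\in[N]}$, where $M_i=\nabla_{a^i}J_i$.

**Assumption 1.** Each $A_i$ is a convex body in the unit ball. Each $J_i$ is continuously differentiable, with values in $[0,1]$ on $A$. For some $L\ge1$, the mapping $M$ is $L$-Lipschitz and $\|M_i\|\le L$ on $A$.

**Assumption 2.** For some $\mu\in[0,1]$ and all $a,y\in A$,
$$(M(a)-M(y),a-y)\ge\mu\|a-y\|^2 .$$

The case $\mu=0$ is mere monotonicity. Assumption 2 makes $J_i$ convex in $a^i$, and a pure Nash equilibrium exists (Appendix A).

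**Definition 1.** The *Nash gap* of a product distribution $P$ on $A$ is
$$\mathrm{gap}(P)=\max_{i}\Big[\mathrm E_PJ_i(\xi)-\min_{a\in A_i}\mathrm E_PJ_i(a,\xi^{-i})\Big].$$

In round $t$ the players independently draw actions $x^i(t)\in A_i$. Player $i$ observes only a number $\hat J_i(t)\in[0,1]$ whose mean, given the past and $x(t)$, is $J_i(x(t))$. We denote by $P_t$ the distribution of $x(t)$ given the past.

## III. Payoff-Based Algorithm

Fix $\lambda\in\{0,1\}$. For $\theta\in(0,1]$, define the temperature $\tau=\sqrt N\,\theta$ and the regularization parameter $\epsilon=\lambda\sqrt\theta$. A bounded Borel function $Q_i$ on $A_i$ defines the density
$$\pi_\theta[Q_i](a)\ \propto\ \exp\Big(-\frac{Q_i(a)+\epsilon\|a\|^2/2}{\tau}\Big),\qquad a\in A_i .$$
The plain Boltzmann rule is $\lambda=0$. The choice $\lambda=1$ adds a Tikhonov term as in [1].

Let $\rho(t)\in(0,1]$ be decreasing. In round $t$, player $i$ divides $A_i$ into cells, using the coarsest dyadic grid whose cubes have diameter at most $\rho(t)$. These partitions are nested and have at most $K(t)=(5\sqrt d/\rho(t))^d$ cells. Her table $Q_i(t)$ is a function that is constant on cells. At the initial time $t_0$ its entries are arbitrary in $[0,1]$.

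With probability $1-\rho(t)$ she draws $x^i(t)$ from $\pi_{\theta(t)}[Q_i(t)]$. Otherwise she plays a fixed point of a uniformly chosen cell. Let $C$ be the cell containing $x^i(t)$, and let $p_i(t,C)$ be the probability with which she chose that cell. She changes only the entry of $C$:
$$Q_i(t+1)(a)=Q_i(t)(a)+\frac{\gamma(t)}{p_i(t,C)}\big(\hat J_i(t)-Q_i(t)(a)\big),\qquad a\in C. \tag{1}$$

To interpret (1), let $\mathcal B$ be the Banach space of tuples $Q=(Q_i)$ of bounded Borel functions, with $\|Q\|_\infty=\max_i\sup|Q_i|$. Let $\pi_\theta[Q]$ be the product of the densities $\pi_\theta[Q_i]$, and define
$$T_\theta(Q)_i(a)=\mathrm E\,J_i(a,\xi^{-i}),\qquad \xi\sim\pi_\theta[Q].$$
If $Q=T_\theta(Q)$, we call $\pi_\theta[Q]$ a *logit equilibrium*.

**Lemma 1.** Suppose that $\gamma(t)K(t)\le\rho(t)$ for all $t$. Then all table entries stay in $[0,1]$, and
$$Q(t+1)=Q(t)+\gamma(t)\big[T_{\theta(t)}(Q(t))-Q(t)+B(t)+R(t)\big]. \tag{2}$$
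Here $\|B(t)\|_\infty\le(L+N)\rho(t)$, and $R(t)$ is a martingale difference that is constant on cells, with $\|R(t)\|_\infty\le2K(t)/\rho(t)$.

*Proof.* Every cell has probability at least $\rho/K\ge\gamma$, so (1) is a convex combination. Let $a$ belong to a cell $C$. The increment at $a$, divided by $\gamma$, is at most $K/\rho$ in absolute value. Its mean given the past is
$$\mathrm E_{P_t}[J_i(x)\mid x^i\in C]-Q_i(t)(a).$$
Replacing $x^i$ by $a$ changes this by at most $L\rho$. Removing the exploration of the other players changes it by at most $N\rho$. ∎

Thus (1) is a noisy discretization of the mean dynamics
$$\dot Q=T_\theta(Q)-Q. \tag{3}$$
Their stability is measured by
$$\kappa(\theta)=\frac1{2L}\min\Big\{1,\ \mu+\epsilon+\frac{\tau e^{-2/\tau}}{2d}\Big\},\qquad r(\theta)=\frac{\theta\,\kappa(\theta)}{16}.$$
Both functions are positive and nondecreasing, and $r(\theta)\le\theta/32$.

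**Theorem 1.** Under Assumptions 1 and 2, for every $\theta\in(0,1]$ the map $T_\theta$ has exactly one fixed point $Q_\theta$. It is locally exponentially stable for (3), and $\|dQ_\theta/d\theta\|_\infty\le r(\theta)^{-4}$.

For $\theta>1$, uniqueness and stability are immediate, because $T_\theta$ is a contraction (see Lemma 4).

**Assumption 3.** Let $\alpha=\frac1{72(d+2)}$, let $t_0\ge(2000\,dLN)^{1/\alpha}$ be an integer, and set
$$\gamma(t)=t^{-1/2},\qquad\delta(t)=t^{-\alpha},\qquad\rho(t)=\delta(t)^9 .$$
For $t\ge t_0$, the cooling schedule satisfies

a) $\theta(t_0)=1$ and $0\le\theta(t)-\theta(t+1)\le1/t$;

b) $r(\theta(t))\ge\delta(t)$.

These choices give $K(t)/\rho(t)\le(5\sqrt d)^dt^{1/8}\le t^{1/4}$, so Lemma 1 applies.

**Theorem 2.** Under Assumptions 1–3, for any initial tables, with probability at least $1-1/t_0$ the following hold for all $t\ge2t_0$:
$$\mathrm{TV}\big(P_t,\ \pi_{\theta(t)}[Q_{\theta(t)}]\big)\le\delta(t)^2,\qquad \mathrm{gap}(P_t)\le2d\sqrt N\,\theta(t)+\frac{\epsilon(t)}2 .$$

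**Corollary 1.** Each schedule below satisfies a) and b), and the stated conclusion holds on the event of Theorem 2.

(i) *Monotone games, plain rule.* Let $\lambda=0$ and $\theta(t)=\big(1+\frac\alpha3\ln\frac t{t_0}\big)^{-1}$. Then $\mathrm{gap}(P_t)=O(1/\ln t)$, and the distance from the mean of $P_t$ to the set of pure Nash equilibria tends to zero.

(ii) *Strongly monotone games, plain rule.* Let $\mu>0$, $\lambda=0$, $t_0^\alpha\ge32L/\mu$ and $\theta(t)=(t_0/t)^\alpha$. Then the Nash equilibrium $a^*$ satisfies
$$\mathrm E_{P_t}\|x-a^*\|^2\le\frac{2dN^{3/2}}\mu\,(t_0/t)^\alpha .$$

(iii) *Monotone games, Tikhonov term.* Let $\lambda=1$ and $\theta(t)=(t_0/t)^{2\alpha/3}$. Then $\mathrm{gap}(P_t)\le3d\sqrt N(t_0/t)^{\alpha/3}$, and $\mathrm E_{P_t}\|x-a^*\|^2\to0$ for the least-norm Nash equilibrium $a^*$.

With the smallest admissible $t_0$, the gap stays below $\eta\in(0,1/2)$ after $(dLN/(\mu\eta))^{O(d)}$ rounds in case (ii), and after $(dLN/\eta)^{O(d)}$ rounds in case (iii).

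## IV. Analysis of the Algorithm

We first show that every logit equilibrium attracts a neighborhood of explicit size. We then show that noise and cooling are too weak to move the tables out of this neighborhood. The classical results that we use are stated in Appendix A.

### A. Stability of Logit Equilibria

The following variant of the Brascamp–Lieb inequality is verified in Appendix B. Its constant $c$ comes from the boundary of the action set, and it is what allows us to omit the Tikhonov term.

**Lemma 2.** Let $\Omega$ be a convex body in the unit ball of $\mathbb R^d$. Let $W$ be convex on $\Omega$, with Lipschitz gradient and $\sup W-\inf W\le w$. Put $c=e^{-w}/(2d)$ and $G=\nabla^2W+cI$. Under the density proportional to $e^{-W}$ on $\Omega$, every Lipschitz function $g$ satisfies
$$\mathrm{Var}\,g\le\mathrm E(\nabla g,G^{-1}\nabla g).$$

The next lemma is the main step of the paper.

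**Lemma 3.** Let $Q=T_\theta(Q)$ and $\xi\sim\pi_\theta[Q]$. If the functions $f_i=f_i(\xi^i)$ are square integrable with mean zero, then
$$\sum_{i\ne j}\mathrm E[f_if_jJ_i(\xi)]\ \ge\ -(1-\kappa(\theta))\,\tau\sum_i\mathrm Ef_i^2 . \tag{4}$$

*Proof.* The function $Q_i=\mathrm EJ_i(\cdot,\xi^{-i})$ is convex, with values in $[0,1]$ and a Lipschitz gradient. The mapping $M$ is differentiable almost everywhere, and $\xi$ has a density. By Fubini's theorem and dominated convergence, for almost every $a$,
$$H_i(a):=\nabla^2Q_i(a)=\mathrm E\,D_iM_i(a,\xi^{-i})\preceq LI, \tag{5}$$
where $D_j$ is the Jacobian with respect to $a^j$.

Apply Lemma 2 to $W=(Q_i+\epsilon\|\cdot\|^2/2)/\tau$ with $w=2/\tau$. The corresponding matrix $G_i$ satisfies
$$\tau G_i=H_i+(\epsilon+\tau c)I .$$

We now represent the reweighting $f_i$ by a displacement. Consider vector fields $u$ on $A_i$ with the Hilbert norm $(\mathrm E(u,G_i^{-1}u))^{1/2}$. By Lemma 2, the functional $\nabla g\mapsto\mathrm E[f_ig]$ has norm at most $(\mathrm Ef_i^2)^{1/2}$. The Riesz theorem therefore gives a field $v_i=v_i(\xi^i)$ such that
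$$\mathrm E[f_ig]=\mathrm E(v_i,\nabla g)\ \text{ for all Lipschitz }g,\qquad \mathrm E(v_i,G_iv_i)\le\mathrm Ef_i^2 . \tag{6}$$

The actions are independent. For $i\ne j$, we may thus use (6) first in $\xi^i$ and then in $\xi^j$:
$$\mathrm E[f_if_jJ_i]=\mathrm E[f_j\,(v_i,M_i)]=\mathrm E(v_i,D_jM_i\,v_j).$$
Let $v=(v_i)$. Assumption 2 gives $(v,DM\,v)\ge\mu\|v\|^2$ almost everywhere. By (5), the diagonal blocks of $DM$ average to the matrices $H_i$. Hence
$$\sum_{i\ne j}\mathrm E[f_if_jJ_i]=\mathrm E(v,DM\,v)-\sum_i\mathrm E(v_i,H_iv_i)\ge-\sum_i\mathrm E\big(v_i,(H_i-\mu I)v_i\big).$$
Put $m=\mu+\epsilon+\tau c$. Then $\tau G_i\preceq(L+m)I$ and $m/(L+m)\ge\kappa(\theta)$. Consequently,
$$H_i-\mu I=\tau G_i-mI\preceq(1-\kappa(\theta))\,\tau G_i .$$
The second part of (6) now yields (4). ∎

Equality (5) is where we use that $Q$ is a fixed point. Elsewhere, the curvature of a player's table need not match the curvature of her current cost. Section V exploits this mismatch.

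For a given $Q$ and for $g\in\mathcal B$, define
$$\sigma(g)^2=\frac1N\sum_i\mathrm{Var}\,g_i(\xi^i),\qquad \xi\sim\pi_\theta[Q].$$
This is a Hilbert seminorm, and $\sigma(g)\le\|g\|_\infty$.

**Lemma 4.** The map $T$ is smooth in $(\theta,Q)$. Its derivative $D$ with respect to $Q$ is
$$(Dg)_i(a)=-\frac1\tau\sum_{j\ne i}\mathrm{Cov}\big(J_i(a,\xi^{-i}),g_j(\xi^j)\big).$$
For all $Q,g\in\mathcal B$,
$$\|Dg\|_\infty\le\frac{\sigma(g)}{2\theta},\qquad \|T_\theta(Q+g)-T_\theta(Q)-Dg\|_\infty\le\frac{\|g\|_\infty^2}{2\theta^2}, \tag{7}$$
$$\|T_\theta(Q+g)-T_\theta(Q)\|_\infty\le\mathrm{TV}(\pi_\theta[Q+g],\pi_\theta[Q])\le\frac{\|g\|_\infty}{2\theta}. \tag{8}$$
If $\|Q\|_\infty\le1$ and $\theta\le1$, then $\|\partial_\theta T_\theta(Q)\|_\infty\le\theta^{-2}$.

*Proof.* Smoothness holds because $T$ is a ratio of integrals of exponentials of bounded functions.

Let $F$ take values in $[0,1]$, and put $\psi(s)=\mathrm E_{\pi_\theta[Q+sg]}F$ and $S=\sum_jg_j(\xi^j)/\tau$. Under $\pi_\theta[Q+sg]$,
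$$\psi'=-\mathrm{Cov}(F,S),\qquad\psi''=\mathrm E[(F-\mathrm EF)(S-\mathrm ES)^2].$$
We have $\mathrm{Var}\,F\le1/4$. By independence, $\mathrm{Var}\,S\le\|g\|_\infty^2/\theta^2$ for all $s$, and $\mathrm{Var}\,S=\sigma(g)^2/\theta^2$ at $s=0$. Taking $F=J_i(a,\cdot)$, and then arbitrary $F$, proves (7) and (8).

For the derivative in $\theta$, the role of $S$ is played by a sum of $N$ independent terms, each bounded by $5/(4\sqrt N\theta^2)$. The covariance is then at most $5/(8\theta^2)$. ∎

**Lemma 5.** Let $Q=T_\theta(Q)$ and $0<r\le r(\theta)$. Then $I-D$ is invertible on $\mathcal B$, with inverse of norm at most $r^{-2}$. Moreover, there is a norm with $\|g\|_\infty\le\|g\|_*\le\|g\|_\infty/r$ such that
$$\big\|(1-\gamma)g+\gamma\,(T_\theta(Q+g)-Q)\big\|_*\le(1-2\gamma r)\|g\|_* \tag{9}$$
whenever $0<\gamma\le r^2$ and $\|g\|_*\le r^3$.

*Proof.* Write $\kappa=\kappa(\theta)$ and $Ug=(1-\gamma)g+\gamma Dg$. Apply (4) with $f_i=g_i-\mathrm Eg_i$. It says that the $\sigma$-inner product of $g$ and $Dg$ is at most $(1-\kappa)\sigma(g)^2$. By (7), $\sigma(Dg-g)\le3\sigma(g)/(2\theta)$. Since $\gamma\le r^2\le4\kappa\theta^2/9$,
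$$\sigma(Ug)^2\le\Big(1-2\gamma\kappa+\frac{9\gamma^2}{4\theta^2}\Big)\sigma(g)^2\le(1-\gamma\kappa)\sigma(g)^2 .$$
Thus
$$\sigma(Ug)\le\Big(1-\frac{\gamma\kappa}2\Big)\sigma(g),\qquad \|Ug\|_\infty\le(1-\gamma)\|g\|_\infty+\frac{\gamma\,\sigma(g)}{2\theta}.$$
Define
$$\|g\|_*=\|g\|_\infty+\frac2{\kappa\theta}\sigma(g)\le\frac3{\kappa\theta}\|g\|_\infty .$$
The two preceding bounds give $\|Ug\|_*\le(1-\gamma\kappa/4)\|g\|_*$. Hence $(I-D)^{-1}=\gamma\sum_{n\ge0}U^n$ exists, and its norm on $\mathcal B$ is at most $12/(\kappa^2\theta)\le r^{-2}$.

If $\|g\|_*\le r^3$, the remainder in (7) has $*$-norm at most
$$\frac{3r^3}{2\kappa\theta^3}\|g\|_*\le\frac\kappa8\|g\|_* .$$
This proves (9), because $\kappa/8\ge2r$. ∎

*Proof of Theorem 1.* Fixed points take values in $[0,1]$. By Lemmas 4 and 5 and the implicit function theorem, each fixed point lies on a locally unique branch $\theta\mapsto Q_\theta$, along which
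$$\|dQ_\theta/d\theta\|_\infty\le r(\theta)^{-2}\theta^{-2}\le r(\theta)^{-4}.$$
This bound is uniform on compact subintervals of $(0,1]$. A branch therefore has a limit at any positive endpoint, and the limit is a fixed point. So every branch extends to all of $(0,1]$.

By local uniqueness, two branches that meet coincide. By (8), $T_1$ is a contraction and has exactly one fixed point. Hence there is exactly one branch.

Finally, let $\gamma\to0$ in (9). Along (3), the upper right derivative of $\|Q-Q_\theta\|_*$ is at most $-2r\|Q-Q_\theta\|_*$ in the ball of radius $r^3$. This gives local exponential stability. ∎

### B. Convergence of the Algorithm

We collect the noise in the process
$$Z(t_0)=0,\qquad Z(t+1)=(1-\gamma(t))Z(t)+\gamma(t)R(t).$$

**Lemma 6.** With probability at least $1-1/t_0$, we have $\|Z(t)\|_\infty\le\rho(t)$ for all $t\ge t_0$.

*Proof.* Write $Z(t)=\sum_{t_0\le k<t}w_kR(k)$, where $w_k=\gamma(k)\prod_{k<l<t}(1-\gamma(l))$. The weights sum to at most one. They increase in $k$, since
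$$w_k/w_{k+1}=(\sqrt{k+1}-1)/\sqrt k\le1 .$$
Hence $\sum_kw_k^2\le\gamma(t-1)\le\sqrt{2/t}$.

The function $Z_i(t)$ is constant on the cells of round $t$. By Lemma 1 and Azuma's inequality, its absolute value on a given cell exceeds $\rho(t)$ with probability at most
$$2\exp\Big(-\frac{\rho(t)^4\sqrt t}{12K(t)^2}\Big)=2\exp\Big(-\frac{t^{1/4}}{12(25d)^d}\Big)\le2e^{-t^{1/8}} .$$
There are at most $NK(t)\le t$ cells in total, and $\sum_{t>t_0}2te^{-t^{1/8}}\le1/t_0$. ∎

*Proof of Theorem 2.* We work on the event of Lemma 6 and put $Y=Q-Z$.

*Step 1: freezing the temperature.* Let $t_{k+1}=t_k+\lceil t_k^{2/3}\rceil\le2t_k$, $\theta_k=\theta(t_k)$ and $r_k=\delta(t_{k+1})$. Note that $r_{k+1}\ge r_k/2$.

Fix $k$ and write $r=r_k$. Then $r\le1/(2000dLN)$, and $t_k\ge r^{-60}/2$ because $\alpha\le1/60$. For $t_k\le t\le t_{k+1}$, Assumption 3 gives
$$r\le\delta(t)\le2r,\qquad \theta(t)\ge r(\theta(t))\ge r,\qquad\gamma(t)\le r^2,$$
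$$\theta_k-\theta(t)\le2t_k^{-1/3}\le3r^{20},\qquad\sum_{l=t_k}^{t_{k+1}-1}\gamma(l)\ge\frac{t_k^{1/6}}{\sqrt2}\ge\frac{r^{-10}}2 .$$
Theorem 1 then implies
$$\|Q_{\theta(t)}-Q_{\theta_k}\|_\infty\le3r^{16}\le r^5 . \tag{10}$$
By (2),
$$Y(t+1)=(1-\gamma(t))Y(t)+\gamma(t)\big[T_{\theta_k}(Y(t))+e(t)\big],$$
where $e(t)=T_{\theta(t)}(Q(t))-T_{\theta_k}(Y(t))+B(t)$. Lemmas 1, 4 and 6 give
$$\|e(t)\|_\infty\le3r^{18}+\frac{\rho(t)}{2r}+(L+N)\rho(t)\le3r^{18}+768r^8\le r^7 .$$

*Step 2: induction over blocks.* In block $k$, put $g(t)=Y(t)-Q_{\theta_k}$. We claim that $\|g(t_{k+1})\|_\infty\le r_k^5$ for every $k$.

For $k=0$ we have $\theta_0=1$, so (8) gives
$$\|g(t+1)\|_\infty\le(1-\gamma(t)/2)\|g(t)\|_\infty+\gamma(t)r^7 .$$
Since $\|g(t_0)\|_\infty\le1$, it follows that $\|g(t_1)\|_\infty\le e^{-r^{-10}/4}+2r^7\le r^5$.

For $k\ge1$, the claim for $k-1$ and (10) give $\|g(t_k)\|_\infty\le2r_{k-1}^5\le r^4$. In the norm of Lemma 5 at $Q_{\theta_k}$, we thus have $\|g(t_k)\|_*\le r^3$. As long as this bound holds,
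$$\|g(t+1)\|_*\le(1-2\gamma(t)r)\|g(t)\|_*+\gamma(t)r^6 .$$
The bound $r^3$ therefore persists through the block, and
$$\|g(t_{k+1})\|_*\le e^{-r^{-9}}r^3+r^5/2\le r^5 .$$
This proves the claim.

For $t\ge t_1$, we conclude that $\|Q(t)-Q_{\theta(t)}\|_\infty\le r^3+r^5+\rho(t)\le2\delta(t)^3$. Using (8) and $\delta\le\theta/32$,
$$\mathrm{TV}\big(P_t,\pi_{\theta(t)}[Q_{\theta(t)}]\big)\le\frac{\delta(t)^3}{\theta(t)}+N\rho(t)\le\delta(t)^2 .$$

*Step 3: the Nash gap.* Let $\zeta$ have density proportional to $e^{-W}$ on a convex body in $\mathbb R^d$, and let $y$ be a point of the body. The field $(a-y)e^{-W(a)}$ has nonnegative outward flux, so the divergence theorem gives
$$\mathrm E(\nabla W(\zeta),\zeta-y)\le d. \tag{11}$$
For $\xi\sim\pi_\theta[Q_\theta]$ this reads
$$\mathrm E\big(M_i(\xi)+\epsilon\xi^i,\ \xi^i-y^i\big)\le d\tau\qquad\text{for all }y^i\in A_i . \tag{12}$$
By convexity in the player's own action, the logit equilibrium has gap at most $d\tau+\epsilon/2$. Passing to $P_t$ adds at most $2\delta(t)^2\le d\tau$. ∎

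*Proof of Corollary 1.* Each schedule has derivative at most $1/t$ in absolute value, which gives a). For b), the three cases give respectively
$$r(\theta)\ge\frac{\theta^2e^{-2/\theta}}{64dL}\ge\frac{e^{-3/\theta}}{64dL},\qquad r(\theta)\ge\frac{\mu\theta}{32L},\qquad r(\theta)\ge\frac{\theta^{3/2}}{32L}.$$
On substituting $\theta(t)$, each bound is at least $t^{-\alpha}$ by the choice of $t_0$.

Sum (12) over $i$ and use Assumption 2. For every $y\in A$,
$$(M(y)+\epsilon y,\ \mathrm E\xi-y)+(\mu+\epsilon)\,\mathrm E\|\xi-y\|^2\le Nd\tau. \tag{13}$$
In case (i), every limit point $\bar x$ of the means of $P_t$ therefore satisfies $(M(y),\bar x-y)\le0$ for all $y\in A$. It is a Nash equilibrium by Minty's lemma.

In cases (ii) and (iii), take $y=y(\epsilon)$ from Appendix A. The first term of (13) is then nonnegative, so
$$\mathrm E_{P_t}\|x-y(\epsilon)\|^2\le\frac{Nd\tau}{\mu+\epsilon}+4N\delta(t)^2 .$$
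For $\epsilon=0$ this proves (ii). In (iii), $\tau/\epsilon\to0$ and $y(\epsilon)$ tends to the least-norm equilibrium. The gap bounds come from Theorem 2. ∎

**Remark 1.** The dependence of $\alpha$ on $d$ is needed only for estimating the tables. Suppose the players follow (2) with $B=R=0$ and play $\pi_{\theta(t)}[Q(t)]$, which is a weighted smooth fictitious play with exact expectations. Then the same proofs give Theorem 2 and Corollary 1 deterministically, with $\alpha=1/60$. In cases (ii) and (iii), the number of iterations is then also polynomial in $d$.

The plain rule also applies when monotonicity is hidden. The method of [17] for hidden monotone games uses the Jacobians of the representation maps. For the following class, the maps need not be known.

**Corollary 2.** Let the game $(A_i,J_i)$ satisfy Assumptions 1 and 2. Let $\tilde A_i$ be convex bodies in the unit ball of $\mathbb R^d$. Let $\chi_i:\tilde A_i\to A_i$ be $\Lambda$-Lipschitz maps, $\Lambda\ge1$, that carry the uniform distribution to the uniform distribution. For $\lambda=0$, Theorems 1 and 2 hold for the game with costs $J_i\circ\chi$, with $\Lambda L$ in place of $L$.

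*Proof.* The fixed points of the new game are the tuples $(Q_i\circ\chi_i)$, where $Q$ is a fixed point of the original game. The map $\chi$ carries one logit equilibrium to the other, so the gap bound of Step 3 carries over.

The left side of (4) is unchanged if each $f_i$ is replaced by its conditional expectation given $\chi_i$. This replacement does not increase $\mathrm Ef_i^2$, so (4) holds in the new game. The other steps use only that each cost lies in $[0,1]$ and is Lipschitz in the player's own action. ∎

The maps $\chi_i$ may fold the action sets many times, so the costs $J_i\circ\chi$ need not be convex.

## V. A Counterexample

One might hope that the stability in Theorem 1 is global, as it is in zero-sum games. We show that it is not.

Let four players choose points in the disc of radius 3 in $\mathbb R^2$. Let $\mathsf R$ be the rotation by $\pi/2$, and put
$$w(z)=z+\mathsf Rz,\qquad h(z)=\big(20I-w(z)w(z)^\top\big)^{-1}.$$
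On the disc, $I/20\preceq h\preceq I/2$. The function
$$\tfrac12(u,h(z)u)=\max_y\Big[(y,u)-10\|y\|^2+\tfrac12(y,w(z))^2\Big]$$
is jointly convex in $(u,z)$.

Write $u=a^1-a^2$, $z=(a^1+a^2)/2$, $u'=a^3-a^4$ and $z'=(a^3+a^4)/2$. For $b>0$, define
$$\Phi=\tfrac12(u,h(z')u)+\tfrac12(u',h(z)u'),$$
$$J_i=\Phi+\tfrac{b^2}2\|a^i\|^2+\begin{cases}b\,(a^i,\mathsf Rz'),&i=1,2,\\ b\,(a^i,\mathsf Rz),&i=3,4.\end{cases}$$
The last terms contribute a skew-symmetric linear map to $M$. The game is thus $b^2$-strongly monotone, and its unique Nash equilibrium is $0$. After rescaling actions and costs, it satisfies Assumptions 1 and 2.

**Theorem 3.** Let $b$ be sufficiently small, and consider (3) in this game with $\epsilon=0$ and any continuous temperature $\tau(s)\in(0,b^4]$. Start from $Q_i(0)=J_i(\cdot,x_0,x_0,x_0)$, where $\|x_0\|=3$. Then each player's mean action has norm at least $1/2$ at all times $s\ge0$.

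*Proof.* All implied constants are absolute. By symmetry, the four tables remain equal to one function $Q$. Let $m$ be the common mean action and let $\bar h=\mathrm Eh(z')$. Up to a constant,
$$T(Q)_1(a)=\tfrac12\big(a,(\bar h+b^2I)a\big)-(\bar hm-b\mathsf Rm,\ a)+\tfrac12\mathrm E\big(u',h(\tfrac{a+\xi^2}2)u'\big).$$
Hence, again up to a constant, $Q(a)=\frac12(a,Ha)-(\beta,a)+q(a)$, where
$$\dot H=\bar h+b^2I-H,\qquad\dot\beta=\bar hm-b\mathsf Rm-\beta .$$
Here $q$ is a nonnegative combination, of total weight at most one, of past values of the last term of $T(Q)_1$. In particular, $q$ is convex and $I/20\preceq H\preceq I$.

Since $Q$ is strongly convex, (11) at its minimizer shows that each action has variance $O(b^4)$ at all times. It follows that $\nabla q=O(b^4)$. Now apply (11) at the minimizer $y$ of $\frac12(a,Ha)-(\beta,a)$ over the disc. This gives $\mathrm E\|\xi^i-y\|^2=O(b^4)$, so
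$$m=y+O(b^2),\qquad\bar h=h(y)+O(b^2).$$

Put $x=H^{-1}\beta$. Then $y=x$ if $\|x\|\le3$, and $\|y\|=3$ otherwise. It suffices to prove that $\|x\|>1$ at all times.

Initially, $x=x_0+O(b)$ has norm greater than 2. Differentiating $Hx=\beta$ gives $H\dot x=\bar h(m-x)-b\mathsf Rm-b^2x$. Thus, while $\|x\|\le2$,
$$\dot x=-bH^{-1}\mathsf Rx+O(b^2),\qquad\frac d{ds}\big(H-h(x)\big)=-\big(H-h(x)\big)+O(b).$$

Suppose that $\|x\|$ reaches 1 for a first time. Its last passage from norm 2 to norm 1 takes time at least of order $1/b$. On arrival we therefore have $H=h(x)+O(b)$, and
$$(x,\dot x)=-b\,\big(x,h(x)^{-1}\mathsf Rx\big)+O(b^2)=b\,(x,w(x))\,(w(x),\mathsf Rx)+O(b^2)=b+O(b^2)>0 .$$
This contradicts arrival from outside the unit disc. ∎

A constant $\tau$ gives the mean dynamics of smooth fictitious play with beliefs on the opponents' joint action. The choice $\tau(s)=\tau(0)e^{-s}$ gives, after a change of time, the replicator dynamics. Both can therefore fail in a strongly monotone game in which the slowly cooled rule succeeds.

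## VI. Conclusions

In a compact smooth monotone game, the entropy-regularized mixed extension is locally strongly monotone at every logit equilibrium. These equilibria form a single stable curve from high temperature toward the Nash equilibria. Slowly cooled softmax Q-learning follows this curve with high probability using payoffs alone, while a cold start can fail. We leave open whether the plain rule admits polynomial cooling in every merely monotone game.

## Appendix

### A. Supporting Theorems

*Variational inequalities* [18]. Under Assumptions 1 and 2, pure Nash equilibria exist. They are the points $a^*\in A$ with $(M(a^*),y-a^*)\ge0$ for all $y\in A$. By Minty's lemma, this is equivalent to $(M(y),a^*-y)\le0$ for all $y\in A$.

If $\mu+\epsilon>0$, there is a unique $y(\epsilon)\in A$ with
$$\big(M(y(\epsilon))+\epsilon y(\epsilon),\ a-y(\epsilon)\big)\ge0\qquad\text{for all }a\in A .$$
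As $\epsilon\downarrow0$, it converges to the least-norm equilibrium.

*Neumann problem and Reilly formula* (see [19]). Let $\Omega$ be a smooth convex body, let $W$ and $g$ be smooth on $\Omega$, and take expectations under the density proportional to $e^{-W}$. There is a smooth $\varphi$ with zero normal derivative on the boundary such that
$$\mathcal L\varphi:=\Delta\varphi-(\nabla W,\nabla\varphi)=\mathrm Eg-g .$$
It satisfies
$$\mathrm E(\mathcal L\varphi)^2\ge\mathrm E\|\nabla^2\varphi\|_F^2+\mathrm E(\nabla\varphi,\nabla^2W\,\nabla\varphi),$$
where $\|\cdot\|_F$ is the Frobenius norm.

*Payne–Weinberger inequality* (see [20]). Under the uniform distribution on a convex body of diameter $\ell$, every smooth $g$ satisfies $\mathrm{Var}\,g\le(\ell/\pi)^2\,\mathrm E\|\nabla g\|^2$.

### B. Verification of Lemma 2

We follow the standard $L^2$ proof of the Brascamp–Lieb inequality, but retain the Hessian term. Suppose first that $\Omega$, $W$ and $g$ are smooth. Take $\varphi$ as above and put $v=\nabla\varphi$. Let $\mathrm E_0$ denote the uniform average over $\Omega$.

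The field $v$ is tangent to the boundary. For every unit vector $e$, integration by parts gives
$$\mathrm E_0(v,e)=-\mathrm E_0[(a,e)\operatorname{div}v].$$
Since $\|a\|\le1$, we obtain $\|\mathrm E_0v\|^2\le d\,\mathrm E_0\|\nabla^2\varphi\|_F^2$. Adding the Payne–Weinberger inequality for each coordinate of $v$ yields
$$\mathrm E_0\|v\|^2\le2d\,\mathrm E_0\|\nabla^2\varphi\|_F^2 .$$
The density $e^{-W}$ varies by a factor of at most $e^w$, so $\mathrm E\|\nabla^2\varphi\|_F^2\ge c\,\mathrm E\|v\|^2$. The Reilly formula now gives
$$\mathrm{Var}\,g=\mathrm E(\mathcal L\varphi)^2\ge\mathrm E(v,Gv).$$
By integration by parts and the Cauchy–Schwarz inequality,
$$(\mathrm{Var}\,g)^2=\big(\mathrm E(\nabla g,v)\big)^2\le\mathrm E(\nabla g,G^{-1}\nabla g)\ \mathrm E(v,Gv).$$
The last two displays prove the smooth case.

In general, restrict to a smooth convex body in the interior of $\Omega$, and mollify $W$ and $g$. This preserves convexity and the oscillation bound. The derivatives $\nabla^2W$ and $\nabla g$ converge boundedly almost everywhere, and $G^{-1}\preceq I/c$. Dominated convergence gives the inequality on the smaller body. Exhausting $\Omega$ by such bodies completes the proof. ∎
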